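# Predictive Accuracy of Markers under Informative Interval Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of the time-dependent receiver operating characteristic (ROC) curve from interval censored data assume that the visit times are non-informative. This is doubtful whenever symptoms bring patients to the clinic. In this paper, we show that the marker under evaluation can take the place of that assumption. The visits may depend on the event time in an unspecified way, subject to positivity and Lipschitz conditions, provided that they are independent of the marker given the event time. Sensitivity, specificity and the event probability are then identified under a separation condition. This condition is determined by the law of the observed data, holds in the Cox, Gaussian and Clayton models, and is necessary when patients can miss all of their visits. The Lipschitz condition cannot be relaxed to any Hölder condition of lower order. We give a uniformly consistent ROC estimator that is computed by quadratic programming. For scheduled visits, the estimated area under the curve is root-$n$ consistent and, under a rank condition, asymptotically normal. For continuous visit times it attains the minimax rate in the Clayton model, which we show to be $(\log n)^{-2}$.

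## 1 Introduction

The time-dependent ROC curve of Heagerty et al. (2000) describes how well a marker $M$ distinguishes patients whose event time $T$ is at most $t$ from the others. In many studies $T$ is only known to lie between two visits. For such data, Wu et al. (2018) estimated the joint distribution of $(T,M)$ by a spline sieve and proved that the resulting ROC curve and the area under it (AUC) are consistent.

Their analysis assumes that the visit times $(U,V)$ are independent of $(T,M)$. This amounts to two assumptions,
$$
\text{(i)}\ \ (U,V)\perp T,\qquad\qquad \text{(ii)}\ \ (U,V)\perp M\mid T .
$$
They need not be equally credible. In a cancer trial, a patient whose tumor has progressed may be scanned early because of symptoms, or may be too ill to attend. Either behavior violates (i). On the other hand, a marker that is assayed from stored specimens after follow-up cannot be used to arrange visits, which lends support to (ii). We ask whether the ROC curve can be recovered when (i) is dropped.

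Existing ROC methods do not answer this question. Li and Ma (2011) discard the patients whose status at $t$ is undetermined. Jacqmin-Gadda et al. (2016) and Beyene and El Ghouch (2022) estimate that status under non-informative censoring. Outside the ROC literature, informative interval censoring has been handled by modeling the visit process (Finkelstein et al., 2002) or by specifying a copula (Ma et al., 2015). For dependent right censoring, Ying (2024) uses two kinds of proxy variables, and Tedesco (2026) uses an excluded covariate within the Archimedean family.

The closest work concerns nonignorable missing data. There, a variable satisfying the analog of (ii) is called an instrument or a shadow variable (D'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016). The complete cases are weighted so as to reproduce its distribution, and we borrow this idea. Those arguments, however, need subjects whose outcome is observed, and under interval censoring there are none. General results for a variable that is never observed use three conditionally independent measurements (Hu and Schennach, 2008; D'Haultfœuille and Février, 2015). We have two, the marker and the censoring interval.

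In this paper, we show that these two suffice. Our approach is as follows. A patient with a positive visit by time $t$ is a known case, and a patient with a negative visit at or after $t$ is a known control. Both groups are selected in an unknown way. Because time is ordered, the selection acts through a triangular operator, and signed weights on the visit times can undo it. We find the weights by requiring that the two weighted groups together reproduce the marker distribution of the whole sample. To our knowledge, this is the first nonparametric identification result for the time-dependent ROC curve under informative interval censoring.

The rest of the paper has the following plan. Section 2 presents the separation condition and the estimators, Section 3 gives examples, and Section 4 discusses the results. The last two sections state and prove the theorems on identification, consistency, asymptotic normality and the minimax rate.

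## 2 Methods

### 2.1 Balancing Estimators for the ROC Curve and the AUC

We observe $n$ independent copies of $(L,R,M)$, where $0\le L<T\le R\le\infty$. Here $L$ is the last negative visit, or $0$ if there is none, and $R$ is the first positive visit, or $\infty$ if there is none. The number of visits is arbitrary. Visits take place in a set $\mathcal S$ that carries a measure $\nu$, and we consider two designs.

* *Scheduled visits:* $\mathcal S=\{t_1<\dots<t_K\}\subset(0,\infty)$, $\nu$ is counting measure, and $t\in\mathcal S$. The $K+1$ sets $[0,t_1],(t_1,t_2],\dots,(t_K,\infty)$ are called cells.
* *Continuous visits:* $\mathcal S=[\tau_1,\tau_2]$, $\nu$ is Lebesgue measure on $\mathcal S$, and $0\le\tau_1<t<\tau_2$.

Let $H$ be the distribution function of $M$, assumed continuous. Put $A(m)=\Pr(T\le t,M\le m)$ and $p=A(\infty)$. Then
$$
\mathrm{TP}_t=1-\frac{A}{p},\qquad \mathrm{FP}_t=1-\frac{H-A}{1-p},\qquad \mathrm{ROC}_t(x)=\mathrm{TP}_t\{\mathrm{FP}_t^{-1}(x)\},\tag{1}
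$$
where $\mathrm{FP}_t^{-1}(x)=\inf\{m:\mathrm{FP}_t(m)\le x\}$. The area under this curve is $\int(H-A)\,dA/\{p(1-p)\}$, that is,
$$
\mathrm{AUC}_t=\frac12+\frac{\int (H-1/2)\,dA}{p(1-p)}=\frac12+\frac{p/2-\int A\,dH}{p(1-p)}.\tag{2}
$$
Since $M$ is always observed, the task is to recover $A$.

For $s\le s'$ let $d(s,s')=d(s',s)=\nu([s,s'))$. For a function $\rho$ on $[0,\infty)$, let $\|\rho\|_*$ be the smallest $c$ such that $|\rho|\le c$ and $|\rho(s)-\rho(s')|\le c\,d(s,s')$ whenever $s,s'\le t$ or $s,s'>t$. Let $\mathcal R=\{\rho:\|\rho\|_*<\infty\}$. For scheduled visits, $\mathcal R$ consists of the functions that are constant on cells. Define
$$
\Phi_1\rho(m)=E\{\rho(T)1_{[T\le t,\,M\le m]}\},\qquad \Phi_0\rho(m)=E\{\rho(T)1_{[T>t,\,M\le m]}\},
$$
and put $\Phi=\Phi_1+\Phi_0$ and $\mathcal V_i=\Phi_i\mathcal R$. Thus $A\in\mathcal V_1$ and $H-A\in\mathcal V_0$. We say that the marker *separates at $t$* if
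$$
\mathcal V_1\cap\mathcal V_0=\{0\}.\tag{3}
$$
The two sides of $\rho$ can be chosen freely, so (3) says that $\Phi\rho=0$ implies $\Phi_1\rho=0$. It holds if the marker is *complete*, meaning that $E\{\rho(T)\mid M\}=0$ for a bounded $\rho$ forces $\rho(T)=0$ almost surely. See Severini and Tripathi (2006) for similar relaxations of completeness in instrumental regression.

Under (3), $A$ is the component of $H$ in the direct sum $\mathcal V_1\oplus\mathcal V_0$ that lies in $\mathcal V_1$. We shall see that the known cases generate $\mathcal V_1$ and the known controls generate $\mathcal V_0$.

To use this, form a vector $Z$ of case coordinates and control coordinates.

* For scheduled visits, the case coordinates are $1_{[R=t_j]}$ for $t_j\le t$, and the control coordinates are $1_{[L=t_j]}$ for $t_j\ge t$. Put $\lambda_n=n^{-1/2}$.
* For continuous visits, divide each of $(\tau_1,t]$ and $[t,\tau_2)$ into $J=\lceil n^{1/3}\rceil$ bins of equal length. The case coordinates indicate that $R$ is in a given bin to the left of $t$. The control coordinates indicate that $L$ is in a given bin to the right. Multiply the two coordinates whose bins adjoin $t$ by $J$. Put $\lambda_n=n^{-1/3}$.

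Let $Z^1$ be $Z$ with its control coordinates set to zero. Write $q(m)=E\{Z1_{[M\le m]}\}$ and $q^1(m)=E\{Z^11_{[M\le m]}\}$, and let $\hat q,\hat q^1,\hat H$ be the empirical versions. With $\|w\|=\max_j|w_j|$, let $\hat w$ minimize
$$
\int(\hat H-w^\top\hat q)^2\,d\hat H+\lambda_n^2\|w\|^2.\tag{4}
$$
Set $\hat A=\hat w^\top\hat q^1$ and $\hat p=\hat A(\infty)$. The estimators $\widehat{\mathrm{ROC}}_t$ and $\widehat{\mathrm{AUC}}_t$ are obtained by substituting $(\hat A,\hat p,\hat H)$ in (1) and in the last expression of (2). If $\hat p\notin(0,1)$, we report the diagonal and $1/2$.

### 2.2 Computing the Estimators

Problem (4) is equivalent to minimizing
$$
\frac1n\sum_{i=1}^n\{\hat H(M_i)-w^\top\hat q(M_i)\}^2+\lambda_n^2z^2\quad\text{subject to } -z\le w_j\le z\text{ for all } j.
$$
This is a convex quadratic program in $K+2$ or $2J+1$ variables. Its inputs are cumulative sums over the patients sorted by marker value, so it depends on the markers only through their ranks. It requires no model for the visits or for $(T,M)$.

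## 3 Examples

We first check completeness in three standard models. In a Cox model, let the cumulative hazard be $\Lambda(s)e^{\beta M}$, with $\beta\ne0$ and $\Lambda$ an increasing bijection of $[0,\infty)$. Then
$$
E\{\rho(T)\mid M=m\}=y\int_0^\infty\rho\{\Lambda^{-1}(x)\}e^{-xy}dx,\qquad y=e^{\beta m}.
$$
A Laplace transform that vanishes at uncountably many positive points vanishes identically, so the marker is complete.

Next, let $T$ have a continuous distribution function $F_1$, and consider the Clayton model
$$
F(s,m)=\{F_1(s)^{-\theta}+H(m)^{-\theta}-1\}^{-1/\theta},\qquad\theta>0.\tag{5}
$$
This is the family used in the simulations of Wu et al. (2018). Put $X=-\theta\log F_1(T)$ and $Y=\log\{H(M)^{-\theta}-1\}$. Differentiating the copula shows that
$$
Y=X+\zeta,\qquad \zeta\perp X,\qquad \Pr(\zeta>y)=(1+e^y)^{-1-1/\theta}.\tag{6}
$$
The characteristic function of $\zeta$ is
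$$
\varphi(\xi)=\Gamma(1+i\xi)\,\Gamma(1+1/\theta-i\xi)/\Gamma(1+1/\theta).
$$
It has no zeros, so convolution with the law of $\zeta$ is injective and the marker is complete. The same argument applies to a Gaussian copula with nonzero correlation.

We now illustrate the weights by an exact calculation. There are two scheduled visits, each patient attends exactly one, and $t=t_1$. The three cells are equally likely. In these cells the first visit is chosen with probabilities $0.5$, $0.1$ and $0.5$, so patients whose event falls between the visits mostly come to the second. The marker is uniform within each of three ranges, low, middle and high. The probabilities of the ranges in the three cells are $(0.1,0.3,0.6)$, $(0.1,0.6,0.3)$ and $(0.8,0.1,0.1)$. Table 1 shows the observed law.

**Table 1.** Observed probabilities, multiplied by 300, and the balancing weights

| $(L,R)$ | Status at $t_1$ | Low | Middle | High | Weight |
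|---|---|---|---|---|---|
| $(0,t_1)$ | case | 5 | 15 | 30 | 2 |
| $(t_1,\infty)$ | control | 41 | 11 | 8 | 10 |
| $(t_2,\infty)$ | control | 40 | 5 | 5 | −8 |
| $(0,t_2)$ | undetermined | 14 | 69 | 57 | |
| Total | | 100 | 100 | 100 | |

The displayed weights are the only ones for which the first three rows add up to the total. They give the true values $p=1/3$ and $\mathrm{AUC}_t=0.750$. The likelihood that assumes independent visits is maximized when $\Pr(T\le t\mid M)$ equals $5/46$, $15/26$ and $30/38$ in the three ranges. This gives $p=0.492$ and an AUC of $0.803$. The unweighted comparison of known cases with known controls gives an AUC of $0.844$.

## 4 Concluding Remarks

We have shown that the ROC curve of a separating marker can be estimated without non-informative censoring. Since $p$ is identified along with $A$, the same marker also identifies the survival function at each time where the conditions hold.

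The cost of dropping assumption (i) depends on the design. With scheduled visits, attendance may depend in any way on the cell that contains $T$, subject to positivity, and the root-$n$ rate is retained. With continuous visits, no estimator can improve on $(\log n)^{-2}$ uniformly in the Clayton model, even if the law of $M$ given $T$ is known. The reason is that the problem contains a deconvolution with a supersmooth error, as in Fan (1991). Our estimator attains this rate without knowing that law.

Some limitations should be kept in mind. Assumption (ii) can fail for a blinded marker if it reflects symptoms that are not explained by $T$. The asymptotic variance for scheduled visits can be large when the marker is weak or the visits are many, and we have not studied finite-sample performance. Finally, for continuous visits we prove rate optimality only in the Clayton model.

## Asymptotic Properties

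The design and the time $t$ are fixed. For $B\ge2$, let $\mathcal P(B)$ be the set of laws of $(T,M,L,R)$ that satisfy the following conditions, and let $\mathcal P=\bigcup_B\mathcal P(B)$.

### Regularity Conditions:

**C1.** $(L,R)$ and $M$ are independent given $T$, and $H$ is continuous.

**C2.** Given $T=s\le t$, the law of $R$ restricted to $[s,t]$ has a $\nu$-density $k_1(\cdot,s)$. Given $T=s>t$, the law of $L$ restricted to $[t,s)$ has a $\nu$-density $k_0(\cdot,s)$. On these domains, $k_i\le B$ and $|k_i(u,s)-k_i(u,s')|\le B\,d(s,s')$.

**C3.** For $u\in\mathcal S$, we have $k_1(u,u)\ge1/B$ if $u\le t$, and $k_0(u,u+)\ge1/B$ if $u\ge t$.

**C4.** $1/B\le p\le1-1/B$. For continuous visits, $T$ has a density bounded by $B$ on $\mathcal S$.

Condition C3 says that a visit can occur just before or just after the event. Apart from C1, nothing is assumed about the intervals with $L<t<R$.

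Independent censoring is a special case. If $(U,V)\perp(T,M)$ has a bounded density $f_{U,V}$ with respect to $\nu\otimes\nu$, then
$$
k_1(r,s)=f_U(r)+\int_{u<s}f_{U,V}(u,r)\,\nu(du),\qquad k_0(l,s)=f_V(l)+\int_{v\ge s}f_{U,V}(l,v)\,\nu(dv).
$$
So C2 holds, and C3 holds if $f_U+f_V$ is bounded away from zero on $\mathcal S$.

Put $\rho_w(s)=E(w^\top Z\mid T=s)$. The case coordinates vanish when $T>t$, and the control coordinates vanish when $T\le t$. Hence C1 gives
$$
w^\top q^1=\Phi_1\rho_w,\qquad w^\top(q-q^1)=\Phi_0\rho_w.\tag{7}
$$
The following lemma shows that the functions $\rho_w$ are essentially the members of $\mathcal R$, whatever the visit mechanism. Let $h=0$ for scheduled visits and $h=1/J$ for continuous visits.

**Lemma 1.** *There is a constant $C$ such that the following hold for all large $J$ and all $P\in\mathcal P(B)$.*

*(a) For each $w$ there is $\rho\in\mathcal R$ with $\|\rho\|_*\le C\|w\|$ and $E|\rho_w(T)-\rho(T)|\le Ch\|w\|$.*

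*(b) For each $\rho\in\mathcal R$ there is $w$ with $\|w\|\le C\|\rho\|_*$ and $E|\rho_w(T)-\rho(T)|\le Ch\|\rho\|_*$.*

Call two laws *equivalent* if they give the same distribution to $(L,R,M)$. Quantities computed under a law $\tilde P$ carry a tilde.

**Theorem 1.** *(a) If $P,\tilde P\in\mathcal P$ are equivalent, then $\tilde{\mathcal V}_1=\mathcal V_1$, $\tilde{\mathcal V}_0=\mathcal V_0$ and $\tilde A-A\in\mathcal V_1\cap\mathcal V_0$. Thus the observed law determines whether (3) holds. When it does, $p$, $\mathrm{TP}_t$, $\mathrm{FP}_t$, $\mathrm{ROC}_t$ and $\mathrm{AUC}_t$ are identified in $\mathcal P$.*

*(b) Let $P\in\mathcal P$ have $\Pr(L=0,R=\infty\mid T)$ bounded away from zero. For each $v\in\mathcal V_1\cap\mathcal V_0$ and all small $|\epsilon|$, there is an equivalent $\tilde P\in\mathcal P$ with $\tilde A=A+\epsilon v$. Hence $A$ is identified at such a $P$ if and only if (3) holds.*

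*(c) Let $\mathcal S=[0,1]$ and $0<\alpha<1$, and replace $d(s,s')$ in C2 by $d(s,s')^\alpha$. There are two equivalent laws, both satisfying these weakened conditions and both with a complete marker, that have different values of $\mathrm{AUC}_t$.*

Rates are expressed through a modulus of continuity, in the spirit of Donoho and Liu (1991):
$$
\omega_P(\epsilon)=\sup\{\|\Phi_1\rho\|_\infty:\ \|\rho\|_*\le1,\ \|\Phi\rho\|_{L_2(H)}\le\epsilon\}.
$$

**Theorem 2.** *Uniformly over $P\in\mathcal P(B)$,*
$$
\|\hat A-A\|_\infty=O_P\{\omega_P(\lambda_n)+\lambda_n\}.
$$
*Suppose that $P$ satisfies (3). Then $\omega_P(0+)=0$, and $\widehat{\mathrm{AUC}}_t$ converges to $\mathrm{AUC}_t$ at the same rate. For scheduled visits this rate is $n^{-1/2}$. If in addition $dA\ll d(H-A)$, then*
$$
\sup_{x\in[0,1]}|\widehat{\mathrm{ROC}}_t(x)-\mathrm{ROC}_t(x)|\to_P0 .
$$

**Theorem 3.** *Let the visits be scheduled and $P\in\mathcal P$. Suppose that the functions $\Pr(T\in I,M\le\cdot)$, with $I$ ranging over the $K+1$ cells, are linearly independent. Then $\Sigma=\int qq^\top dH$ is invertible, $H=w_0^\top q$ for a unique $w_0$, and*
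$$
\sqrt n(\widehat{\mathrm{AUC}}_t-\mathrm{AUC}_t)\to_d N(0,E\psi^2).
$$
*Here*
$$
\psi=\frac{\{1/2-(\mathrm{AUC}_t-1/2)(1-2p)\}\eta(\infty)-\int\eta\,dH-A(M)+\int A\,dH}{p(1-p)},
$$
$$
\eta(m)=w_0^\top Z^11_{[M\le m]}-A(m)+(1-w_0^\top Z)\,q^1(m)^\top\Sigma^{-1}\int_M^\infty q\,dH .
$$
*The nonparametric bootstrap estimates this limit law consistently.*

The rank condition holds whenever the marker is complete and every cell has positive probability.

For the last result, let the visits be continuous. Let $F$ be the Clayton law (5), where $F_1$ has a density bounded away from zero and infinity on $\mathcal S$. Let $\mathcal C(B)$ consist of the laws in $\mathcal P(B)$ under which $(T,M)$ has law $\{1+\rho_0(s)\}F(ds,dm)$ for some $\|\rho_0\|_*\le1/4$. All of them share the Clayton law of $M$ given $T$. Let $P_0$ be a law with $(T,M)\sim F$ and independent visits $(U,V)$ as described after C4. Take $B$ so large that $P_0\in\mathcal P(B/2)$.

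**Theorem 4.** *Uniformly over $\mathcal C(B)$, both $\|\hat A-A\|_\infty$ and $|\widehat{\mathrm{AUC}}_t-\mathrm{AUC}_t|$ are $O_P\{(\log n)^{-2}\}$. Conversely, there is $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\hat a}\ \sup_{P\in\mathcal C(B)}P\{|\hat a-\mathrm{AUC}_t(P)|\ge c(\log n)^{-2}\}\ge\tfrac12,
$$
*where the infimum is over all estimators based on $n$ observations.*

## Technical Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line. We use two facts repeatedly. First, the unit ball of $\mathcal R$ is compact in the supremum norm, by the Arzelà–Ascoli theorem applied on each side of $t$. Second, $\Phi\rho(m)$ is a Lipschitz function of $H(m)\in[0,1]$, with constant $\|\rho\|_\infty$, and it vanishes at $0$. Lemma 2 is stated and proved at the end.

***Proof of Theorem 1***

(a) Let $v=\Phi_1\rho\in\mathcal V_1$. By Lemma 1(b) and (7), there are vectors $w_J$ of bounded norm with $w_J^\top q^1\to v$ uniformly as $J\to\infty$. For scheduled visits the sequence is constant. The function $q^1$ depends only on the observed law, so it is the same under $\tilde P$. By Lemma 1(a) applied to $\tilde P$, there is a bounded sequence $\rho_J$ in $\mathcal R$ with $\tilde\Phi_1\rho_J\to v$. A subsequence of $\rho_J$ converges uniformly to a member of $\mathcal R$, so $v\in\tilde{\mathcal V}_1$.

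By symmetry $\tilde{\mathcal V}_1=\mathcal V_1$, and in the same way $\tilde{\mathcal V}_0=\mathcal V_0$. Now $A,\tilde A\in\mathcal V_1$ and $H-A,\ H-\tilde A\in\mathcal V_0$. Therefore $\tilde A-A$ lies in both spaces.

(b) Choose $\rho\in\mathcal R$ with $\Phi_1\rho=v$ and $\Phi_0\rho=-v$. Then $\Phi\rho=0$, and in particular $E\rho(T)=0$. Let $Q$ put mass $\pi_0$ at $(L,R)=(0,\infty)$, where $\pi_0>0$ is the assumed lower bound. Lemma 2, applied to $Q$ and $\epsilon\rho/\pi_0$, gives $\tilde P$.

(c) We construct a Hölder kernel whose triangular operator is not injective. Take $\beta\ge1$ with $\beta/(\beta+1)\ge\alpha$, and let $N$ be large. For $0<s\le t$ put
$$
\vartheta(s)=N(s^{-\beta}-t^{-\beta}),\quad D(s)=N^{-1}s^{\beta+1}\cos\vartheta(s),\quad a=D',\quad b(s)=s^{\beta+1}a(s),
$$
and set $a=0$ on $(t,1]$. On $(0,t]$ we have $a=\beta\sin\vartheta+O(1/N)$, $|b(s)|\le Cs^{\beta+1}$ and $|b'|\le CN$.

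For $u\le t$, the derivative $\vartheta'$ is monotone on $[u/2,u]$, and $|\vartheta'|\ge N/u$ there. Integration by parts gives $\int_{u/2}^u\sin^2\vartheta=u/4+O(u/N)$. Hence, for large $N$,
$$
S(u):=\int_0^uab\ \ge\ cu^{\beta+2}\qquad(0<u\le t).
$$
On $(0,1]^2$ define
$$
\gamma(u,s)=1-\frac{D(u\wedge t)\,b(s)}{S(u\wedge t)}\,1_{[s\le u\wedge t]} .
$$
By construction,
$$
\int_0^u\gamma(u,s)a(s)\,ds=0\quad\text{for all }u.\tag{8}
$$
For $s\le u\wedge t$ we have $|\gamma-1|\le Cu^\beta/N$ and $|\partial_s\gamma|\le C/u$. Since $\min(u^\beta,\delta/u)\le\delta^{\beta/(\beta+1)}$ for $\delta>0$, the function $\gamma(u,\cdot)$ is $\alpha$-Hölder on this range, uniformly in $u$. Fix $N$ so that $1/2\le\gamma\le3/2$. Then $\bar\gamma(s)=\int_0^1\gamma(u,s)\,du$ is $\alpha$-Hölder on $[0,t]$ and equals $1$ on $(t,1]$.

Let $f(s,m)=e^{-sm}$ and $v(m)=\int_t^1f(s,m)\,ds$. For small $\epsilon>0$ define the positive functions
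$$
\tilde f(s,m)=f(s,m)-\epsilon a(s)v(m),\qquad \tilde\gamma(u,s)=\gamma(u,s)+\epsilon1_{[u\le t<s]}\int_u^ta .
$$
Give each patient a single visit $U$. Let $(U,T,M)\in[0,1]^3$ have density proportional to $\gamma f$ under $P$ and to $\tilde\gamma\tilde f$ under $\tilde P$. Both laws satisfy C1 and C4. Both have $k_1=\gamma/\bar\gamma$ and a constant $k_0$, so C3 and the Hölder version of C2 hold.

The marker is complete under $P$ by uniqueness of Laplace transforms. If $\int\rho\tilde f\,ds\equiv0$, the same uniqueness gives $\rho=\epsilon(\int\rho a)1_{(t,1]}$ almost everywhere. Then $\int\rho a=0$, so $\rho=0$. Thus the marker is also complete under $\tilde P$.

By (8), $\int_0^u\tilde\gamma\tilde f\,ds=\int_0^u\gamma f\,ds$. Also
$$
\int_u^1\tilde\gamma\tilde f\,ds=\int_u^1f\,ds-\epsilon v\int_u^1a+\epsilon v\,1_{[u\le t]}\int_u^ta=\int_u^1\gamma f\,ds .
$$
So the normalizing constants agree and the two laws are equivalent.

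Under $P$, the density of $H-A$ is $v$ divided by the normalizing constant. Hence $\tilde A=A-\epsilon'(H-A)$, where by (8)
$$
\epsilon'=\epsilon\int_0^t\bar\gamma a=\epsilon\int_0^t\{D(t)-D(u)\}\,du>0 .
$$
The inequality holds because $|D(u)|<D(t)$ for $u<t$. It follows that $\tilde p<p$, and (2) gives $\widetilde{\mathrm{AUC}}_t-1/2=(p/\tilde p)(\mathrm{AUC}_t-1/2)$. Under $P$, the law of $M$ given $T=s$ is strictly stochastically decreasing in $s$, so $\mathrm{AUC}_t>1/2$. The two areas therefore differ. $\square$

***Proof of Theorem 2***

Let $e_n=\|\hat H-H\|_\infty+\sum_j\|\hat q_j-q_j\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) implies that an empirical distribution function based on $N$ observations has expected uniform error at most $CN^{-1/2}$. Conditioning on the number of patients for whom an event $\mathcal E$ occurs, we get
$$
E\sup_m\big|(\mathbb P_n-P)1_{\mathcal E}1_{[M\le m]}\big|\le C\{\Pr(\mathcal E)/n\}^{1/2}.
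$$
For continuous visits, each bin has probability at most $C/J$ by C2, and the multipliers of the coordinates sum to at most $4J$. Thus $Ee_n\le C(J/n)^{1/2}\le C\lambda_n$. For scheduled visits, $Ee_n\le C\lambda_n$ is immediate.

Fix $z\ge1$ and work on the event $\{e_n\le z\lambda_n\}$, which has probability at least $1-C/z$. Constants may now depend on $z$. Lemma 1(b) with $\rho\equiv1$, together with (7) and $h\le\lambda_n$, gives a vector $w$ with $\|w\|\le C$ and $\|\hat H-w^\top\hat q\|_\infty\le C\lambda_n$. Comparing its value in (4) with that of $\hat w$ yields
$$
\|\hat w\|\le C,\qquad\|\hat H-\hat w^\top\hat q\|_{L_2(\hat H)}\le C\lambda_n .
$$
Apply Lemma 1(a) to $\hat w$, and subtract $1$ from the resulting function. By (7), this produces $\rho\in\mathcal R$ with
$$
\|\rho\|_*\le C,\qquad\|\Phi\rho\|_{L_2(\hat H)}\le C\lambda_n,\qquad\|\hat A-A-\Phi_1\rho\|_\infty\le C\lambda_n .
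$$
Since $|d\Phi\rho|\le C\,dH$, integration by parts gives
$$
\Big|\int(\Phi\rho)^2\,d(H-\hat H)\Big|\le Ce_n\|\Phi\rho\|_{L_2(H)} .
$$
Hence $\|\Phi\rho\|_{L_2(H)}\le C\lambda_n$. By homogeneity, $\|\Phi_1\rho\|_\infty\le C\omega_P(\lambda_n)$. This proves the first assertion.

Now assume (3). If $\omega_P(0+)>0$, compactness yields $\rho\in\mathcal R$ with $\Phi\rho=0$ and $\Phi_1\rho\ne0$, which is impossible. For scheduled visits, $\mathcal R$ is finite dimensional and $\ker\Phi\subset\ker\Phi_1$, so $\omega_P(\epsilon)=O(\epsilon)$. When $\|\hat A-A\|_\infty\le1/(2B)$, formula (2) and C4 give
$$
|\widehat{\mathrm{AUC}}_t-\mathrm{AUC}_t|\le C(\|\hat A-A\|_\infty+\|\hat H-H\|_\infty).\tag{9}
$$

Finally, the estimates of $\mathrm{TP}_t$ and $\mathrm{FP}_t$ converge uniformly in probability. Let $\delta_n$ be the larger of their uniform errors, and put $\hat m_x=\widehat{\mathrm{FP}}_t^{-1}(x)$. The estimate $\widehat{\mathrm{FP}}_t$ is at most $x$ at $\hat m_x$ and exceeds $x$ to the left of it. As $\mathrm{FP}_t$ is continuous, $|\mathrm{FP}_t(\hat m_x)-x|\le\delta_n$. If $dA\ll d(H-A)$, then $\mathrm{ROC}_t$ is continuous on $[0,1]$ and $\mathrm{TP}_t=\mathrm{ROC}_t\circ\mathrm{FP}_t$. Therefore
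$$
\|\widehat{\mathrm{ROC}}_t-\mathrm{ROC}_t\|_\infty\le\delta_n+\sup_{|x-x'|\le\delta_n}|\mathrm{ROC}_t(x)-\mathrm{ROC}_t(x')|\to_P0.\qquad\square
$$

***Proof of Theorem 3***

The proof of Lemma 1 shows that $w\mapsto\rho_w$ is a bijection from $\mathbb R^{K+1}$ onto $\mathcal R$. By assumption, $\Phi$ is injective on $\mathcal R$. So (7) gives the assertions about $\Sigma$ and $w_0$.

Let $\hat\Sigma=\int\hat q\hat q^\top d\hat H$, and let $\bar w=\hat\Sigma^{-1}\int\hat q\hat H\,d\hat H$ be the unpenalized minimizer. By (4),
$$
(\hat w-\bar w)^\top\hat\Sigma(\hat w-\bar w)\le n^{-1}(\|\bar w\|^2-\|\hat w\|^2)\le2n^{-1}\|\bar w\|\,\|\hat w-\bar w\| .
$$
Since $\hat\Sigma\to_P\Sigma$, we get $\hat w-\bar w=O_P(1/n)$. The same holds for a bootstrap sample, so we may replace $\hat w$ by $\bar w$. The AUC estimator is then a smooth function of
$$
\hat\Sigma,\qquad\int\hat q\hat H\,d\hat H,\qquad\int\hat q^1d\hat H,\qquad\hat q^1(\infty).
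$$
These are V-statistics with bounded kernels of degree at most three. By the Hoeffding decomposition, such a statistic differs from its population value plus its linear term by $O(1/n)$ in $L_2$, uniformly over all sampling laws (van der Vaart, 1998, Chapter 12). The central limit theorem and the delta method give asymptotic normality.

To find the linear term, write
$$
\bar w-w_0=\hat\Sigma^{-1}\int\hat q\,(\hat H-w_0^\top\hat q)\,d\hat H .
$$
Because $H-w_0^\top q=0$, only the factor in parentheses contributes to first order. Thus $\bar w$ has influence function $(1-w_0^\top Z)\Sigma^{-1}\int_M^\infty q\,dH$, and $\hat A(m)$ has influence function $\eta(m)$. Differentiating (2) gives $\psi$.

The uniform remainder bound also applies when the sampling law is $\mathbb P_n$. The linear terms are then bounded, and their conditional covariances are V-statistics that converge to the population covariances. The Lindeberg theorem and the delta method give the bootstrap assertion. $\square$

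***Proof of Theorem 4***

We use the variables $X$, $Y$ and $\zeta$ of (6), always defined from the margins of $F$. Put $x_t=-\theta\log F_1(t)$, so that $T>t$ corresponds to $X<x_t$. Write $\mathcal F$ for the Fourier transform. Since $\varphi$ has no zeros, Stirling's formula gives
$$
ce^{-4|\xi|}\le|\varphi(\xi)|\le Ce^{-3|\xi|}.\tag{10}
$$

*Upper bound.* By Theorem 2 and (9), it suffices to show that $\omega_P(\epsilon)\le C/\log^2(1/\epsilon)$ for small $\epsilon$, uniformly over $\mathcal C(B)$. Let $\rho$ be admissible in the definition of $\omega_P(\epsilon)$. The Lipschitz property of $\Phi\rho$ gives $\|\Phi\rho\|_\infty^3/3\le\epsilon^2$, so $\|\Phi\rho\|_\infty\le2\epsilon^{2/3}$. With $s(x)=F_1^{-1}(e^{-x/\theta})$, put
$$
g(x)=\rho\{s(x)\}\,[1+\rho_0\{s(x)\}]\,\theta^{-1}e^{-x/\theta}\quad(x>0),\qquad g(x)=0\quad(x\le0).
$$
This function is bounded, and $\int(1+|x|)|g|\le C$. Because $d(s,s')\le C|F_1(s)-F_1(s')|$, it is Lipschitz with constant $C$ on each of $(-\infty,0)$, $(0,x_t)$ and $(x_t,\infty)$.

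Let $\mu$ be the convolution of $g$ with the law of $\zeta$. By (6), the numbers $\mu([y,\infty))$ are values of $\Phi\rho$. Integrate by parts on $[-\epsilon^{-1/3},\epsilon^{-1/3}]$, and use the first moment of $|\mu|$ outside this interval. This gives $|\mathcal F\mu(\xi)|\le C(1+|\xi|)\epsilon^{1/3}$. With $k=\log(1/\epsilon)/20$, it follows from (10) that
$$
|\mathcal Fg(\xi)|\le Ce^{-2k}\qquad(|\xi|\le k).
$$

Fix a real Schwartz function $\kappa$ with $\int\kappa=1$ and with $\mathcal F\kappa$ supported in $[-1,1]$. After a translation, we may assume that $\int_{y\notin[0,b]}|\kappa|\le1/4$ for some $b$. By Fourier inversion, the functions $g_\pm(x)=\int g(x\pm y/k)\kappa(y)\,dy$ are bounded by $Ce^{-k}$.

For large $k$ and $x\notin\{0,x_t\}$, at least one of $[x,x+b/k]$ and $[x-b/k,x]$ lies in a single Lipschitz piece of $g$. For the corresponding sign,
$$
|g(x)-g_\pm(x)|\le C/k+\|g\|_\infty/2 .
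$$
Taking the essential supremum gives $\|g\|_\infty\le C/k$.

Next let $G(x)=\int_{-\infty}^xg$ and $G_+(x)=\int G(x+y/k)\kappa(y)\,dy$. Then $\|G-G_+\|_\infty\le C\|g\|_\infty/k\le C/k^2$. Since $G_+'=g_+$ and $G(0)=0$, we obtain $|G|\le C/k^2$ on $[0,x_t]$.

Every value of $\Phi_0\rho$ has the form $\int_0^{x_t}g(x)\Pr(x+\zeta\ge y)\,dx$. The second factor is monotone in $x$ and lies in $[0,1]$. Integration by parts gives $\|\Phi_0\rho\|_\infty\le C/k^2$. As $\Phi_1\rho=\Phi\rho-\Phi_0\rho$, the bound on $\omega_P$ follows.

*Lower bound.* Choose a short open interval $I\ni t$, with closure in the interior of $\mathcal S$, such that $\pi_0=P_0(U\notin I,V\notin I)\ge1/2$. On this event, $(L,R)$ takes the same value for all $T\in I$, and $L<t<R$. Let $Q$ be its law restricted to the event. Then $Q$ has mass $\pi_0$, and it is bounded by the conditional law of $(L,R)$ given $T=s$ for every $s\in I$.

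Let $\chi$ be a smooth function that equals $1$ near $x_t$ and has compact support in the image of $I$ under $s\mapsto-\theta\log F_1(s)$. For large $k$ define
$$
G(x)=c_0k^{-2}\chi(x)\cos\{k(x-x_t)\}\,e^{-k(x-x_t)^2/2},\qquad g=G'.
$$
Put $\rho(s)=\theta e^{x/\theta}g(x)$ at $x=-\theta\log F_1(s)$ for $s\in I$, and $\rho=0$ elsewhere. We have $|g|+|g'|\le Cc_0$, so $\|\rho\|_*\le1/4$ for a small fixed $c_0>0$. Also $E\rho(T)=\int g=0$. Lemma 2 yields a law $P_k\in\mathcal C(B)$. Its observed law is within total variation distance $\|\mu\|_1$ of that of $P_0$, where $\mu$ is again the convolution of $g$ with the law of $\zeta$.

Without the cutoff $\chi$, the Fourier transform of $G$ is a sum of two Gaussian functions centered at $\pm k$. It is $O(e^{-k/8})$ on $|\xi|\le k/2$. The cutoff changes $g$ by $O(e^{-ck})$ in $L_1$. Hence $|\mathcal Fg|\le Ce^{-ck}$ on $|\xi|\le k/2$, while $|\mathcal Fg|\le C$ everywhere. By (10) and Fourier inversion, the density of $\mu$ is bounded by $Ce^{-ck}$. The first moment of $|\mu|$ is bounded, so $\|\mu\|_1\le Ce^{-ck/2}$. Take $k=C_1\log n$ with $C_1$ large. The total variation distance between the two laws of the whole sample is then at most $n\|\mu\|_1\to0$.

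It remains to compare the areas. Under $F$, let
$$
r(u)=E\{H(M)-1/2\mid F_1(T)=u\},\qquad a(u)=\frac{\int_0^ur}{u(1-u)} .
$$
By (2), $\mathrm{AUC}_t(P_0)=1/2+a(p)$. Under $P_k$ the event probability is
$$
p_k=p+\pi_0\int_{x_t}^\infty g=p-\pi_0c_0k^{-2},
$$
and the marker distribution function is within $\|\mu\|_1$ of $H$. The numerator in (2) is therefore
$$
\int_0^pr+\pi_0\int_{x_t}^\infty g(x)\,r(e^{-x/\theta})\,dx+O(\|\mu\|_1)=\int_0^pr+(p_k-p)r(p)+o(k^{-2}).
$$
Here we integrated by parts and used $\int|G|=O(k^{-5/2})$. It follows that
$$
\mathrm{AUC}_t(P_k)-\mathrm{AUC}_t(P_0)=-\pi_0c_0k^{-2}\{a'(p)+o(1)\}.
$$

We check that $a'(p)\neq0$. By (6), given $F_1(T)=u$ we have $H(M)=u(u^\theta+e^\zeta)^{-1/\theta}$. Its derivative in $u$ is $e^\zeta(u^\theta+e^\zeta)^{-1-1/\theta}$, which is strictly decreasing. So $r$ is strictly concave, and so is $\bar r(u)=\int_0^1r(uv)\,dv$. Since $\bar r(1)=0$ and $a(u)=\bar r(u)/(1-u)$,
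$$
(1-p)^2a'(p)=\bar r(p)+(1-p)\bar r'(p)>\bar r(1)=0 .
$$
The two areas thus differ by at least $2c(\log n)^{-2}$ for some $c>0$. For any estimator, the probabilities of an error of at least $c(\log n)^{-2}$ under $P_0$ and under $P_k$ sum to at least $1-o(1)$. $\square$

***Proof of Lemma 1***

The case coordinates determine $\rho_w$ on $[0,t]$, and the control coordinates determine it on $(t,\infty)$. We treat the two sides separately.

For scheduled visits, C2 shows that $\rho_w$ is constant on cells. On the cell with right endpoint $t_i\le t$, its value is $\sum_{j:\,t_i\le t_j\le t}w_jk_1(t_j,t_i)$. On the cell with left endpoint $t_i\ge t$, its value is $\sum_{j:\,t\le t_j\le t_i}w_j'k_0(t_j,t_i+)$, where the $w_j'$ are the control weights. Both systems are square and triangular. Their entries are at most $B$, and their diagonal entries are at least $1/B$ by C3. So $w\mapsto\rho_w$ is a bijection onto $\mathcal R$, and it and its inverse are bounded uniformly over $\mathcal P(B)$.

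For continuous visits, let $\ell=(t-\tau_1)/J$, $s_j=t-j\ell$ and $I_j=(s_j,s_{j-1}]$. Put $n_1=J$, and $n_j=1$ for $j\ge2$. Let $W(r)=n_jw_j$ on $I_j$. For $s\le t$,
$$
\rho_w(s)=\int_{[s,t]}W(r)k_1(r,s)\,\nu(dr)=\sum_jw_j\phi_j(s),\qquad\phi_j(s)=n_j\int_{I_j\cap[s,t]}k_1(r,s)\,dr .
$$
We have $\int|W|\,d\nu\le C\|w\|$, and $|W|\le\|w\|$ outside $I_1$. By C2, $|\rho_w|\le C\|w\|$ on $[0,t]$, and
$$
|\rho_w(s)-\rho_w(s')|\le C\|w\|\,d(s,s')\qquad(s,s'\le s_1).\tag{11}
$$
Take $\rho(s)=\rho_w(s\wedge s_1)$. Since $\Pr(T\in I_1)\le B\ell$ by C4, this proves (a) on the left side.

For (b), solve the triangular system
$$
\sum_{j\le i}w_j\phi_j(s_i)=\rho(s_i),\qquad i=1,\dots,J .
$$
If $\ell\le1/(2B^2)$, then C2 and C3 give $\phi_i(s_i)\ge n_i\ell/(2B)$. In particular, $|w_1|\le C\|\rho\|_*$. For $j<i$, C2 gives $|\phi_j(s_i)-\phi_j(s_{i-1})|\le Bn_j\ell^2$. Subtracting equation $i-1$ from equation $i$, we obtain
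$$
|w_i|\le\frac{2B}{\ell}\Big(\ell\|\rho\|_*+B\ell^2\sum_{j<i}n_j|w_j|\Big)\le C\|\rho\|_*+\frac CJ\sum_{2\le j<i}|w_j| .
$$
By induction, $|w_i|\le C(1+C/J)^J\|\rho\|_*$, so $\|w\|\le C\|\rho\|_*$. The functions $\rho_w$ and $\rho$ agree at every $s_i$ with $i\ge1$. By (11) they differ by at most $Ch\|\rho\|_*$ on $[0,s_1]$. The bin $I_1$ contributes at most $Ch\|\rho\|_*$ to the expectation.

The argument on the right side is the reflection of this one, with $k_0(u,u+)$ in place of $k_1(u,u)$. $\square$

**Lemma 2.** *Let $P\in\mathcal P(B)$, and let $F$ be the law of $(T,M)$ under $P$. Let $\|\rho\|_*\le1/4$ and $E\rho(T)=0$. Let $Q$ be a measure of mass $\pi_0\le1$ on $\{L<t<R\}$ such that $Q\le P\{(L,R)\in\cdot\mid T=s\}$ for almost every $s$ with $\rho(s)\ne0$. Then*
$$
\tilde P(ds,dm,dl,dr)=P(ds,dm,dl,dr)+\rho(s)F(ds,dm)\,Q(dl,dr)
$$
*belongs to $\mathcal P(2B)$. Under $\tilde P$ the pair $(T,M)$ has law $(1+\pi_0\rho)F$. The two observed laws differ by the product of $Q$ and the signed measure with distribution function $\Phi\rho$.*

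***Proof of Lemma 2***

By C1,
$$
\tilde P=F(ds,dm)\{P(dl,dr\mid s)+\rho(s)Q(dl,dr)\}.
$$
The second factor is nonnegative and absolutely continuous with respect to $P(\cdot\mid s)$, and the total mass is one. So $\tilde P$ is a probability law under which $L<T\le R$, and its product form gives C1. The statements about the marginal laws follow by integration.

The measure $Q$ gives no mass to $\{R\le t\}$ or to $\{L\ge t\}$. Hence $\tilde k_i(u,s)=k_i(u,s)/\{1+\pi_0\rho(s)\}$. These functions are bounded by $4B/3$, have Lipschitz constant at most $16B/9$, and have diagonal values at least $4/(5B)$. This gives C2 and C3 with constant $2B$. Condition C4 follows from $3/4\le1+\pi_0\rho\le5/4$. $\square$
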